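# Span-Net: Iteration-wise training asymptotically matches end-to-end training for stationary images and rotationally invariant operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative neural networks (INNs) alternate learned image refiners with model-based image reconstruction (MBIR) steps. They are often trained one iteration at a time, at an unknown cost in accuracy. This paper studies *Span-Net*, a variant of Momentum-Net whose momentum and step coefficients reach back over all earlier iterations and are trained together with the current refiner.

The main result concerns the large-image limit. It covers every stationary ergodic image prior of finite positive variance, white noise, and right-rotationally invariant linear operators with any bounded limiting spectrum. Suppose that each iteration is trained to a vanishing tolerance and that filter sizes may grow. Then the mean squared error converges, as depth grows, to the infimum over *all* finite networks built from convolutional refiners and linear MBIR modules, however those are trained. One filter pair and one data-fit gradient per iteration suffice. No Onsager correction or knowledge of the prior or spectrum is used. An accelerated bound on the required depth is also proved.

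For arbitrary operators this equality can fail, but two weaker guarantees remain. For smooth (non)convex data-fits, the trained iterates converge in mean square without any nonexpansiveness condition. For convex data-fits, the limit is at least as accurate, in Bregman risk, as MBIR with any convex regularizer whose gradient is a linear combination of refiners.

## 1 Introduction

INNs such as BCD-Net [2], MoDL [3] and Momentum-Net [1] reconstruct images by interleaving convolutional neural networks (CNNs) with steps that use the imaging physics. They can be trained end to end, which requires differentiating through every iteration. They can also be trained iteration-wise, so that each refiner minimizes the current error while earlier ones stay frozen [1], [2], [4].

Chun, Huang, Lim and Fessler [1] use the second method for one hundred iterations of small refiners. They observe that the result tends to converge and that it outperforms tuned MBIR models. This paper asks whether the training itself can guarantee these properties, and whether it leaves any accuracy unused.

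### 1.1 Notation

Images have $n$ real pixels. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm, and $*$ for convolution. For random images, the *risk inner product* is $\langle\!\langle a,b\rangle\!\rangle=\mathbb E\langle a,b\rangle/n$, with norm $\|a\|$. In §3 the expectation is replaced by the limit in probability as $n\to\infty$. Orthogonality refers to the risk inner product unless stated otherwise. The Bregman divergence of $F$ is
$$B_F(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle .$$

### 1.2 From MBIR to iteration-wise training

A sample consists of a true image $x$ and a data-fit $f$. The data-fit is determined by the measurements and the forward operator, and both may vary across samples. MBIR with a regularizer $r$ computes
$$x_F\in\arg\min_v F(v),\qquad F=f+r. \tag{P0}$$
An INN replaces the steps involving $r$ by trained refiners. Iteration-wise training is myopic: it never selects an image because the gradient at that image would be informative later.

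### 1.3 Challenges in existing INNs: Accuracy

The closest optimality results for iteration-wise training concern unrolled approximate message passing (AMP). Metzler, Mousavi and Baraniuk [5] derive the optimality of layer-wise training from state evolution for matrices with i.i.d. entries. Karan, Shah, Chen and Eldar [6] prove that layer-wise gradient training learns Bayes AMP for Gaussian matrices and smooth product priors. Both use a built-in Onsager correction, which makes each layer a Gaussian denoising problem. That correction is not valid for general spectra, which [6] treats only experimentally.

For rotationally invariant operators, the benchmark is orthogonal or vector AMP (VAMP) [10]–[13]. Memory AMP [14] reaches the same fixed point for product priors using matrix-vector products and coefficients designed from the spectrum. Message passing is optimal within broad classes of iterations in related models [7]–[9], whereas convex regularization has accuracy barriers [16], [17]. These works do not show that myopic training finds an optimal iteration.

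### 1.4 Challenges in existing INNs: Convergence and acceleration

Convergence is usually obtained by restricting the refiner [18], [19]. The analysis in [1] assumes asymptotically nonexpansive refiners and a condition on the trajectory, and its training enforces neither. It gives no rate. Greedy training with guarantees has been studied for minimizing a prescribed cost [20], [21], but there the target is the minimizer of that cost rather than the true image.

### 1.5 Contributions and organization of the paper

§2 defines Span-Net and treats arbitrary operators. It proves mean-square convergence (Theorem 1) and a comparison with convex MBIR (Theorem 2).

§3 contains the main result. For stationary ergodic images and rotationally invariant operators, iteration-wise training attains the best error of any convolutional INN, in the limit of large images followed by large depth (Theorem 3). It also bounds the depth (Theorem 4) and shows that one large training image suffices (Corollary 5). Proofs are in the appendices.

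## 2 Span-Net: Where Momentum-Net meets orthogonal projection

### 2.1 Motivation

If the coefficients of all stored images are fitted by least squares, the current error is orthogonal to everything already computed. This is the mechanism of orthogonal greedy approximation [22], and long memory serves a similar purpose in [15]. The difficulty in an INN is that the available images depend on earlier greedy choices. Training could stop improving while useful information remains in the data.

### 2.2 Architecture and training

Let $\mathcal R_i$ be the class of refiners allowed at iteration $i$. The basic example has one filter pair:
$$R(v)=d*\sigma(h*v+c). \tag{1}$$
Here $d,h$ are finite filters, $c$ is a bias, and $\sigma$ is a fixed Lipschitz non-affine activation, such as soft thresholding or ReLU. Let $\mathcal D$ be a fixed finite dictionary of maps. It may be empty, and only Theorem 2(b) makes use of it.

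> **Algorithm 1: Span-Net**
>
> Set $z^{(0)}=x^{(0)}=0$ and $\tau_i=2/(i+2)$. For $i=0,1,\dots$:
>
> *Extrapolation:* $\acute x^{(i)}=(1-\tau_i)x^{(i)}+\tau_i z^{(i)}$.
>
> *MBIR:* compute $g^{(i)}=\nabla f(\acute x^{(i)})$ and form two images $u^{(i)},w^{(i)}$ in
> $$\mathcal M_i=\operatorname{span}\{z^{(j)},\,g^{(j)},\,\varphi(\acute x^{(j)}):\ j\le i,\ \varphi\in\mathcal D\}.$$
>
> *Image refining:* $z^{(i+1)}=w^{(i)}+R_i(u^{(i)})$ and $x^{(i+1)}=(1-\tau_i)x^{(i)}+\tau_i z^{(i+1)}$.

The coefficients of $u^{(i)}$ and $w^{(i)}$ are scalars shared by all samples. With earlier iterations frozen, iteration $i$ is trained on the population loss
$$\inf_{R\in\mathcal R_i,\ u,w\in\mathcal M_i}\ \|x-w-R(u)\|^2. \tag{P1}$$
Write $e_i=\|x-z^{(i)}\|^2$.

Training is called *refitted* if each $z^{(i+1)}$ is the orthogonal projection of $x$ onto $\mathcal M_i+\operatorname{span}\{z^{(i+1)}\}$. A final least-squares fit of $w^{(i)}$ and of the output gain of $R_i$ achieves this.

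### 2.3 Relations to previous works

**Example 1 (Momentum-Net).** Let $f$ be quadratic. The point $\acute x^{(i)}$ is a convex combination of $z^{(0)},\dots,z^{(i)}$ with positive weight on $z^{(i)}$. By induction,
$$\nabla f(v)\in\mathcal M_i\quad\text{for every affine combination $v$ of } z^{(0)},\dots,z^{(i)}. \tag{2}$$
Hence unconstrained Momentum-Net, started at zero with a common scalar majorizer and regularization parameter, is one choice of parameters. Problem (P1) frees its scalar coefficients.

**Example 2 (Accelerated gradient method).** With $R_i=0$ and $w^{(i)}$ a suitable gradient step from $z^{(i)}$, Algorithm 1 is Nesterov's method in the form of [23].

### 2.4 Convergence analysis for arbitrary operators

#### 2.4.1 Assumptions

- *Assumption 1)* The nonempty classes $\mathcal R_0\subseteq\mathcal R_1\subseteq\cdots$ are closed under multiplication by real scalars. Every map in $\mathcal R=\bigcup_i\mathcal R_i$ and in $\mathcal D$ is Lipschitz. No common Lipschitz bound is required.
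- *Assumption 2)* The error $e_{i+1}$ exceeds the infimum in (P1) by at most $\varepsilon_i$, where $\varepsilon_i\to0$.
- *Assumption 3)* $\mathbb E\|x\|_2^2$ and $\mathbb E\|\nabla f(0)\|_2^2$ are finite, and $\nabla f$ is Lipschitz with a deterministic constant.

Assumption 2 holds whenever each iteration achieves a fixed positive fraction of the best possible decrease, because $e_i-e_{i+1}\to0$.

#### 2.4.2 Main convergence results

Let $\mathcal L$ be the linear span of $\mathcal R$, $\mathcal D$ and the identity map.

**Theorem 1 (Whole sequence convergence).** *Under Assumptions 1–3, the sequences $z^{(i)}$, $x^{(i)}$ and $\acute x^{(i)}$ converge in mean square to a common limit $\bar z$. Moreover,*
$$\langle\!\langle x-\bar z,\ \nabla f(\bar z)+\varphi(\bar z)\rangle\!\rangle=0\qquad\forall\varphi\in\mathcal L. \tag{3}$$

**Theorem 2 (Comparison with convex MBIR).** *Suppose in addition that $f$ is convex. Let $r$ be any convex function with $\nabla r\in\mathcal L$ for which (P0) has a solution.*

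*(a) The limit satisfies*
$$\mathbb E B_F(x,\bar z)+\mathbb E B_F(\bar z,x_F)=\mathbb E B_F(x,x_F).$$

*(b) Suppose that training is refitted, $\nabla r\in\operatorname{span}(\mathcal D\cup\{\mathrm{Id}\})$, and $\nabla F$ is $L_F$-Lipschitz. With $\omega_i=2(i+1)/(N(N+1))$,*
$$\sum_{i=0}^{N-1}\omega_i\,\mathbb E B_F(x,\acute x^{(i)})+\mathbb E B_F(x^{(N)},x_F)\le\mathbb E B_F(x,x_F)+\frac{2L_F\,\mathbb E\|x\|_2^2}{N(N+1)}.$$

*Proof.* See §A.2 for both theorems.

One trained network satisfies these relations for all admissible $r$ simultaneously. With soft thresholding in (1), part (a) covers the tight-frame convolutional regularizers of [1] with filters of the allowed size. The number of filters and the regularization weight are arbitrary. Related Bregman comparisons are known for posterior means [25] and calibrated predictors [26].

Without a condition on the operator, iteration-wise training can be strictly worse than end-to-end training.

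**Example 3.** Let $x=(x_1,|x_1|)$, where $x_1=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $f(v)=\frac a2(v_1-x_1)^2$, where $a\in\{0,1\}$ is an independent fair bit. Allow all Lipschitz refiners.

Exact training gives $z^{(1)}=\mathbb E[x\mid ax_1]$, whose first pixel is $ax_1$. Every later gradient vanishes, and the mean squared error of the second pixel stays at $1/6$. The choice $z^{(1)}=(1,0)$ instead reveals $a$ at the next gradient and permits the error $1/8$. The error of the first pixel is the same in both cases.

## 3 Iteration-wise training versus end-to-end training

### 3.1 Preliminaries

Images now lie on a periodic cubic grid in a fixed dimension $q$, with side length tending to infinity. The measurements are $y=Ax+\xi$, and
$$f(v)=\tfrac12\|y-Av\|_2^2,\qquad H=A^TA.$$

**Definition 1 (Local map).** A local map takes finitely many images and computes each output pixel by applying one Lipschitz function to the input values in a finite window around that pixel. The function and window do not depend on $n$.

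Every stride-one CNN with Lipschitz activations is a local map, whatever its width and depth.

**Definition 2 (Convolutional INN).** A convolutional INN is a finite sequence of images $v_1,\dots,v_k$, with output $v_k$. Each $v_j$ is produced by one of two kinds of step:

- a *refining step*, which is a local map of $v_1,\dots,v_{j-1}$;
- an *MBIR step*, with continuous functions $\psi_l$ that do not depend on $n$:
$$v_j=\psi_0(H)A^Ty+\sum_{l<j}\psi_l(H)v_l. \tag{4}$$

This class contains gradient steps, exact quadratic MBIR solves, ADMM updates, momentum, box constraints and multichannel memory. Its parameters may be chosen in any way.

### 3.2 Assumptions

- *Assumption 4)* The image $x$ is the restriction to the grid of a stationary ergodic field $X$ on $\mathbb Z^q$, with $0<\operatorname{Var}X_0<\infty$. The maps in $\mathcal R$ and $\mathcal D$ are local.
- *Assumption 5)* $A=A_0O^T$, where $O$ is Haar orthogonal and $A_0$ is deterministic. The eigenvalues of $H_0=A_0^TA_0$ lie in $[0,L]$, with $L>0$, and their empirical distribution converges to a law $\mu$. The entries of $\xi$ are independent and centered, with unit variance and uniformly bounded fourth moments. The variables $X,O,\xi$ are independent.

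The noise level is absorbed into $A$. The network need not know it, since gradient coefficients are trained.

From here on, $\langle\!\langle a,b\rangle\!\rangle$ is the limit in probability of $\langle a,b\rangle/n$, including in (P1). Lemma A.3 shows that these limits exist. In particular, $e_0=\mathbb EX_0^2$.

Let $\Gamma$ be an i.i.d. standard Gaussian field independent of $X$, and put $Y^s=sX+\sqrt s\,\Gamma$. For a class $\mathcal C$ of local maps, define
$$m(s)=\mathbb E\big(X_0-\mathbb E[X_0\mid Y^s]\big)^2,\qquad G(t)=\int\frac{\mu(d\lambda)}{\lambda+t},$$
$$m_{\mathcal C}(s)=\inf_{R\in\mathcal C,\ c,c'\in\mathbb R}\mathbb E\big(X_0-c'Y^s_0-R(cY^s)_0\big)^2 .$$
Thus $m$ is the optimal Gaussian denoising error, and $m_{\mathcal C}$ is the best such error within $\mathcal C$.

**Definition 3 (Stall level).** A pair $s\ge0$, $t>0$ is *stalled* for a curve $\tilde m$ if
$$\frac1{s+t}\le\min\{\tilde m(s),G(t)\}.$$
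The stall level $e_\star[\tilde m]$ is the supremum of $1/(s+t)$ over stalled pairs. It is zero if there are none.

### 3.3 Main results

**Theorem 3 (Iteration-wise training attains the end-to-end infimum).** *Under Assumptions 1, 2, 4 and 5, the errors $e_i$ converge to a limit $e_\infty$, and the following hold.*

*(a) The output $v$ of every convolutional INN satisfies $\|x-v\|^2\ge e_\star[m]$.*

*(b) For every refiner class, $e_\infty\le e_\star[m_{\operatorname{span}\mathcal R}]$.*

*(c) If $\mathcal R$ contains the refiners (1) for all finite filters and all biases, then*
$$e_\infty=e_\star[m]=\inf\big\{\|x-v\|^2:\ v\text{ is the output of a convolutional INN}\big\}.$$

*Proof.* See §A.4.

Part (a) is a converse of the kind proved in [7]–[9]. The main new assertions are (b) and (c). In (c), the filter size allowed at iteration $i$ may grow arbitrarily slowly. Part (b) applies to a fixed architecture, and its bound does not depend on the width of a single-hidden-layer refiner.

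The proof splits the reciprocal error into two parts. The part $s$ is gained in MBIR steps, and the part $t$ comes from the initialization and the refining steps. Whatever training has done so far, two linear combinations of stored images are available. One is a Gaussian observation of $x$ with signal-to-noise ratio $s$. The other is the gradient of a quadratic cost whose minimizer has error $G(t)$. Training therefore cannot stop before $(s,t)$ is stalled, and no network can pass a pair stalled for $m$.

For $e_\star[m_{\mathcal R_0}]<e<e_0$, define the margin
$$\delta(e)=\inf\ \max\Big\{t\big(D-G(t)\big),\ 1-\frac{m_{\mathcal R_0}(s)}{D}\Big\},\qquad D=\frac1{s+t},$$
where the infimum is over $s\ge0$ and $t\ge1/e_0$ with $D\ge e$.

**Theorem 4 (Accelerated depth bound).** *Under the assumptions of Theorem 3, $\delta=\delta(e)$ is positive. If training is refitted and $\varepsilon_i\le\delta e/2$ for all $i$, then $e_i\le e$ whenever*
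$$i\ \ge\ \Big(\big\lceil\sqrt{2Le_0}\,\big\rceil+1\Big)\Big\lceil\frac2\delta\ln\frac{e_0}{e}\Big\rceil .$$

*Proof.* See §A.5.

At a fixed margin, the depth grows like the square root of the majorizer $L$, although training is never given $L$. The margin itself depends on the prior, the refiner class and the spectrum.

**Corollary 5 (One training image).** *Under Assumptions 4–5, use the refiners (1), and list the rational parameter choices for each iteration in any fixed order. There are integers $J_0,J_1,\dots$, depending on the prior and on $\mu$, with the following property. Train iteration $i$ by minimizing the squared error on a single $n$-pixel sample over the first $J_i$ choices. Then for every $\eta>0$ there is a depth $N$ whose test error per pixel is at most $e_\star[m]+\eta$, with probability tending to one as $n\to\infty$.*

*Proof.* See §A.6.

### 3.4 Benefits and limitations of Span-Net

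- *Comparison with MBIR in squared error.* Suppose that $\nabla r$ is local and $r$ is strongly convex, uniformly in $n$. Gradient descent on (P0) is then a convolutional INN and converges geometrically, uniformly in $n$. In the setting of Theorem 3(c), no such MBIR model has asymptotic squared error below $e_\infty$.
- *Comparison with message passing.* The equations $1/(s+t)=m(s)=G(t)$ are the fixed-point equations of Bayes VAMP [11]. Span-Net attains their largest-error solution without a matrix inverse or a designed correction term.
- *Cost.* Only one iteration is differentiated at a time, but the number of stored images grows linearly with depth. The cost of meeting Assumption 2 is not analyzed.
- *Scope.* Theorem 3 compares limiting errors, not errors at equal depth. It does not cover the fixed coefficients of the original Momentum-Net. The tomographic and focal-stack operators in [1] are not rotationally invariant, so only §2 applies to them.

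## 4 Conclusions

Training the momentum coefficients together with each refiner makes convergence a consequence of the training loss. For stationary ergodic images and rotationally invariant operators, it also removes the asymptotic accuracy gap between iteration-wise and end-to-end training.

Three questions remain open. The first is whether a bounded number of stored images suffices. The second is which structured operators share this property, since Example 3 shows that it is not universal. The third is whether one set of parameters remains optimal when the limiting spectrum varies across samples.

# Appendices

## A.1 Two auxiliary lemmas

The first lemma holds for either risk inner product. We identify images at distance zero and complete the space. Put $\mathcal N_0=\{0\}$ and $\mathcal N_{i+1}=\mathcal M_i+\operatorname{span}\{z^{(i+1)}\}$. Let $p^{(i)}$ be the projection of $x$ onto $\mathcal N_i$.

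**Lemma A.1.** *Under Assumptions 1–2, $z^{(i)}$ and $p^{(i)}$ converge to the same limit $\bar z$. The error $x-\bar z$ is orthogonal to $\bar z$, to $v$ and to $R(v)$, for all $v\in\bigcup_j\mathcal M_j$ and $R\in\mathcal R$. If training is refitted, then*
$$x-z^{(i+1)}\perp\mathcal M_i,\qquad\|z^{(i+1)}-z^{(i)}\|^2=e_i-e_{i+1}. \tag{A.1}$$

*Proof.* The spaces satisfy $\mathcal N_i\subseteq\mathcal M_i\subseteq\mathcal N_{i+1}$. Hence $p^{(i)}$ converges to the projection $\bar z$ of $x$ onto the closure of $\bigcup_j\mathcal M_j$.

Since $\mathcal R_i$ is closed under scaling, every element of $\mathcal N_{i+1}$ is a candidate in (P1). Therefore
$$\|z^{(i+1)}-p^{(i+1)}\|^2=e_{i+1}-\|x-p^{(i+1)}\|^2\le\varepsilon_i,$$
and $z^{(i)}\to\bar z$.

Fix $v$, $R$ and $c\in\mathbb R$. For all large $i$, the image $z^{(i)}+cR(v)$ is a candidate. Passing to the limit gives $\|x-\bar z\|^2\le\|x-\bar z-cR(v)\|^2$. As $c$ is arbitrary, $x-\bar z\perp R(v)$.

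Refitting means $z^{(i)}=p^{(i)}$, which gives (A.1). ∎

The next lemma is the standard accelerated estimate [23], written for an arbitrary sequence. Using orthogonality in place of prescribed steps follows the idea of subspace methods; see [24].

**Lemma A.2.** *Let $F$ be convex with $L_F$-Lipschitz gradient, and let $z_0,\dots,z_N$ be any vectors. Put $x_0=z_0$ and*
$$\acute x_k=(1-\tau_k)x_k+\tau_kz_k,\qquad x_{k+1}=(1-\tau_k)x_k+\tau_kz_{k+1}.$$
*With $\omega_k=2(k+1)/(N(N+1))$, we have $x_N=\sum_{k<N}\omega_kz_{k+1}$. For every $v$,*
$$F(x_N)-F(v)+\sum_{k<N}\omega_kB_F(v,\acute x_k)\le\frac{2L_F}{N(N+1)}\sum_{k<N}\|z_{k+1}-z_k\|_2^2+\sum_{k<N}\omega_k\langle\nabla F(\acute x_k),z_{k+1}-v\rangle .$$

*Proof.* Let $C_k=k(k+1)/2$. Then $C_{k+1}x_{k+1}=C_kx_k+(k+1)z_{k+1}$, which gives the formula for $x_N$.

Let $\ell_k$ be the linearization of $F$ at $\acute x_k$. We have $x_{k+1}-\acute x_k=\tau_k(z_{k+1}-z_k)$ and $C_{k+1}\tau_k^2\le2$. Quadratic majorization gives
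$$C_{k+1}F(x_{k+1})\le C_k\ell_k(x_k)+(k+1)\ell_k(z_{k+1})+L_F\|z_{k+1}-z_k\|_2^2 .$$
Now use $\ell_k(x_k)\le F(x_k)$ and
$$\ell_k(z_{k+1})=F(v)-B_F(v,\acute x_k)+\langle\nabla F(\acute x_k),z_{k+1}-v\rangle .$$
Sum over $k$ and divide by $C_N$. ∎

## A.2 Proofs of Theorems 1 and 2

All images are square integrable by Assumptions 1 and 3. Lemma A.1 gives $z^{(i)}\to\bar z$, so the weighted averages $x^{(i)}$ and $\acute x^{(i)}$ also converge to $\bar z$.

By Lipschitz continuity, $g^{(i)}\to\nabla f(\bar z)$. Likewise $\varphi(\acute x^{(i)})\to\varphi(\bar z)$ for $\varphi\in\mathcal D$, and $R(z^{(i)})\to R(\bar z)$ for $R\in\mathcal R$. Every term of these sequences is orthogonal to $x-\bar z$, as is $\bar z$. This proves Theorem 1.

Since $\nabla F(x_F)=0$, each sample satisfies
$$B_F(x,\bar z)+B_F(\bar z,x_F)=B_F(x,x_F)-\langle\nabla F(\bar z),x-\bar z\rangle .$$
The last term has mean zero by (3). This proves Theorem 2(a), with expectations in $[0,\infty]$.

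For (b), apply Lemma A.2 with $z_k=z^{(k)}$ and $v=x$, and substitute
$$F(x^{(N)})-F(x)=B_F(x^{(N)},x_F)-B_F(x,x_F).$$
We have $\nabla F(\acute x^{(k)})\in\mathcal M_k$. By (A.1), the inner products have mean zero and the expected squared increments sum to at most $\mathbb E\|x\|_2^2$. ∎

## A.3 The structure of a convolutional INN

Write $a\approx b$ if $\|a-b\|_2^2/n\to0$ in probability.

For a convolutional INN $v_1,\dots,v_k$, let $p_j$ be the projection of $x$ onto $\operatorname{span}\{v_1,\dots,v_j\}$ in the limiting inner product. It is a linear combination with deterministic coefficients. Put $D_j=\|x-p_j\|^2$, with $p_0=0$ and $D_0=e_0$. Define
$$a_j=\Big(\frac1{D_j}-\frac1{D_{j-1}}\Big)^{1/2},\qquad b_j=\frac{p_j}{D_j}-\frac{p_{j-1}}{D_{j-1}} .$$
Let $\mathsf M_j$ and $\mathsf R_j$ be the sets of MBIR and refining steps among $1,\dots,j$. Set
$$s_j=\sum_{l\in\mathsf M_j}a_l^2,\qquad t_j=\frac1{e_0}+\sum_{l\in\mathsf R_j}a_l^2,\qquad Y_j=\sum_{l\in\mathsf M_j}b_l,\qquad Q_j=\sum_{l\in\mathsf R_j}b_l,$$
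$$\hat x_j=(H+t_jI)^{-1}(A^Ty+Q_j).$$
Thus $s_j+t_j=1/D_j$, and both $Y_j$ and $Q_j$ lie in the span of $v_1,\dots,v_j$.

**Lemma A.3.** *Under Assumptions 4–5, the limiting inner products among $x,v_1,\dots,v_k$ exist, and every $D_j$ is positive. Moreover:*

*(i) $D_j\ge m(s_j)$, and every local map $R$ satisfies*
$$\|x-R(Y_j)\|^2=\mathbb E\big(X_0-R(Y^{s_j})_0\big)^2 .$$

*(ii) $\|x-\hat x_j\|^2=G(t_j)$, and $x-\hat x_j$ is orthogonal to every image of the form (4) built from $v_1,\dots,v_j$. Such images include $\hat x_j$ and $p_j$, so $D_j\ge G(t_j)$.*

Any two networks can be concatenated, so inner products between their images exist as well.

*Proof.* We use the Haar conditioning method of [11], [12]. It rests on the following consequence of invariance. Suppose that, given a $\sigma$-field, $O$ is uniform subject to $O\tilde V=V$. If a measurable unit vector $\tilde\omega$ is Euclidean-orthogonal to the columns of $\tilde V$, then $O\tilde\omega$ is uniform on the unit sphere orthogonal to the columns of $V$. After $O\tilde\omega$ is revealed, $O$ is uniform subject to the enlarged constraints.

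Write $\tilde v=O^Tv$, so that $y=A_0\tilde x+\xi$.

**Step 1: The induction hypothesis.** On an enlarged probability space, we construct standard Gaussian vectors $\zeta_1,\zeta_2,\dots$. Let $\mathcal F_j$ be generated by $x,\tilde x,\xi$ and $(v_l,\tilde v_l,\zeta_l)_{l\le j}$. Each $\zeta_l$ will be independent of $\mathcal F_{l-1}$. We maintain four properties.

1. Given $\mathcal F_j$, the matrix $O$ is uniform subject to $O\tilde x=x$ and $O\tilde v_l=v_l$ for $l\le j$. The limiting Gram matrix of $x,v_1,\dots,v_j$ exists and is nonsingular.
2. Each $v_l$, $l\le j$, is $\approx$ a local map of the observations $\{a_ix+\zeta_i:i\in\mathsf M_j\}$.
3. Each $\tilde v_l$, $l\le j$, is $\approx$ an element of
$$\mathcal K_j=\Big\{\psi_0(H_0)A_0^Ty+\sum_{i\in\mathsf R_j}\psi_i(H_0)(a_i\tilde x+\zeta_i):\ \psi_i\text{ continuous}\Big\}.$$
4. $b_l\approx a_l(a_lx+\zeta_l)$ for $l\in\mathsf M_j$, and $\tilde b_l\approx a_l(a_l\tilde x+\zeta_l)$ for $l\in\mathsf R_j$.

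These hold for $j=0$.

Steps of both kinds are Lipschitz, uniformly in $n$. If a new image is $\approx$ a linear combination of earlier ones, we may therefore substitute that combination and delete the step. Later images change only up to $\approx$, and the deleted step has $a_j=0$ and $b_j\approx0$.

**Step 2: Consequences in the pixel basis.** An ergodic field together with independent i.i.d. fields is jointly ergodic. By the ergodic theorem, normalized inner products among $x$ and local maps of the observations converge to the corresponding expectations at one pixel. Boundary pixels have bounded second moments and vanishing proportion, so they do not contribute.

The field $\sum_{l\in\mathsf M_j}a_l(a_lX+\Gamma_l)$, with independent copies $\Gamma_l$ of $\Gamma$, is sufficient for $X$ given the observations. Jointly with $X$, it has the law of $Y^{s_j}$. Hence every local map of the observations has error at least $m(s_j)$. Together with properties 2 and 4, this gives (i).

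Such an error is also strictly positive. On a finite window, the joint law of $X$ and the observations is equivalent to the product of its marginals, because Gaussian densities are positive. If $X_0$ were a function of those observations, it would be constant.

**Step 3: Consequences in the rotated basis.** The direction of $\tilde x$ is uniform. Thus $\tilde x\approx\sqrt{e_0}\,\zeta_0$, where $\zeta_0$ is standard Gaussian and independent of $\xi,\zeta_1,\dots,\zeta_j$. For continuous $\psi$, Chebyshev's inequality gives
$$\langle\!\langle\zeta_l,\psi(H_0)\zeta_l\rangle\!\rangle=\int\psi\,d\mu,\qquad\langle\!\langle A_0^T\xi,\psi(H_0)A_0^T\xi\rangle\!\rangle=\int\lambda\psi\,d\mu,$$
and all cross terms vanish. So limiting inner products exist among $\tilde x$ and the elements of $\mathcal K_j$.

By property 4,
$$O^T(x-\hat x_j)\approx(H_0+t_jI)^{-1}\Big(\frac{\tilde x}{e_0}-A_0^T\xi-\sum_{l\in\mathsf R_j}a_l\zeta_l\Big).$$
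Its squared norm is $\int(\lambda+t_j)/(\lambda+t_j)^2\,d\mu=G(t_j)$. Its inner products with $\psi(H_0)(H_0\tilde x+A_0^T\xi)$ and $\psi(H_0)(a_l\tilde x+\zeta_l)$ are, respectively,
$$\int\frac{\psi(\lambda)(\lambda-\lambda)}{\lambda+t_j}\,d\mu=0,\qquad\int\frac{\psi(\lambda)(a_l-a_l)}{\lambda+t_j}\,d\mu=0 .$$
It is therefore orthogonal to $\mathcal K_j$. This space is closed under continuous functions of $H_0$ and contains $O^T\hat x_j$ up to $\approx$. Property 3 now gives (ii). Also, every element of $\mathcal K_j$ has squared distance at least $G(t_j)>0$ from $\tilde x$.

**Step 4: Adding an MBIR step.** Assume the four properties at $j-1$, and let step $j$ be an MBIR step. Then $\tilde v_j$ is $\mathcal F_{j-1}$-measurable and is $\approx$ an element of $\mathcal K_{j-1}$. By Step 3, the new limiting inner products exist and $D_j>0$.

Unless the step is deleted, the enlarged Gram matrix is therefore nonsingular. Choose deterministic coefficients such that
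$$\tilde v_j=\sum_{l<j}c_l\tilde v_l+c(\tilde x-\tilde p_{j-1})+\tilde\rho,$$
where $\tilde\rho$ is orthogonal in the limit to $\tilde x,\tilde v_1,\dots,\tilde v_{j-1}$. Its norm $\beta=\|\tilde\rho\|$ is positive.

The earlier Gram matrix is nonsingular, so the Euclidean projection of $\tilde\rho$ onto the span of those vectors is $\approx0$. Haar conditioning gives $O\tilde\rho\approx\beta\sqrt n\,\omega$. Here $\omega$ is conditionally uniform on the unit sphere orthogonal to $x,v_1,\dots,v_{j-1}$.

Multiply $\omega$ by an independent chi variable of the matching dimension, and add an independent standard Gaussian vector in the span of $x,v_1,\dots,v_{j-1}$. The result $\zeta_j$ is standard Gaussian, is independent of $\mathcal F_{j-1}$, and satisfies $\zeta_j\approx\sqrt n\,\omega$.

Put $a=|c|/\beta$. After changing the sign of $\zeta_j$ if necessary,
$$v_j\approx\sum_{l<j}c_lv_l\pm\beta\nu,\qquad\nu=a(x-p_{j-1})+\zeta_j. \tag{A.2}$$
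Write $D=D_{j-1}$. The vector $\nu$ is orthogonal to the earlier images, with $\|\nu\|^2=1+a^2D$ and $\langle\!\langle x,\nu\rangle\!\rangle=aD$. Hence
$$p_j\approx p_{j-1}+\frac{aD}{1+a^2D}\,\nu,\qquad D_j=\frac D{1+a^2D}.$$
It follows that $a_j=a$ and
$$b_j\approx a^2p_{j-1}+a\nu=a(ax+\zeta_j),$$
which is property 4. Equation (A.2) gives property 2. Properties 1 and 3 hold by construction.

**Step 5: Adding a refining step.** Now $v_j$ is $\mathcal F_{j-1}$-measurable and is $\approx$ a local map of the existing observations, so property 2 holds. By Step 2, the new inner products exist and $D_j>0$.

Repeat Step 4 with $O^T$ in place of $O$, exchanging vectors with and without tildes. This gives properties 1 and 4. The rotated form of (A.2) gives property 3. The induction is complete. ∎

## A.4 Proof of Theorem 3

**Part (a).** Define
$$T(s)=\frac1{m(s)}-s,\qquad S(t)=\frac1{G(t)}-t,$$
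with $T(s)=\infty$ if $m(s)=0$.

Both functions are nondecreasing. For $S$, this follows from $-G'\ge G^2$. For $T$, combine the optimal estimate at level $s$ linearly with an independent observation of signal-to-noise ratio $h$. This gives $m(s+h)\le m(s)/(1+hm(s))$.

Let $(s,t)$ be stalled for $m$, so that $T(s)\le t$ and $S(t)\le s$. We show by induction that every convolutional INN has $s_j\le s$ and $t_j\le t$. Initially $s_0=0$ and $t_0=1/e_0\le T(0)\le t$.

- At a refining step, $s_j=s_{j-1}\le s$. Lemma A.3(i) gives $t_j=1/D_j-s_j\le T(s_j)\le t$.
- At an MBIR step, $t_j=t_{j-1}\le t$. Lemma A.3(ii) gives $s_j=1/D_j-t_j\le S(t_j)\le s$.

Thus $\|x-v_j\|^2\ge D_j\ge1/(s+t)$. Taking the supremum over stalled pairs proves (a).

**Part (b).** Span-Net is a convolutional INN. Iteration $i$ consists of the refining steps $\varphi(\acute x^{(i)})$, the MBIR step $g^{(i)}$, and the refining step $z^{(i+1)}$.

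From now on, $s_i,t_i,Y_i,Q_i,\hat x_i$ denote the quantities of §A.3 immediately after $z^{(i)}$ is computed. At that point the images span $\mathcal N_i$. So $Y_i,Q_i\in\mathcal N_i$ and
$$s_i+t_i=1/\|x-p^{(i)}\|^2.$$

Lemma A.1 gives $e_i\to e_\infty=\|x-\bar z\|^2$. If $e_\infty=0$, there is nothing to prove. Otherwise the nondecreasing sequences $s_i,t_i$ have finite limits $s,t$, with $s+t=1/e_\infty$. We show that this pair is stalled.

*Refining side.* Let $R\in\operatorname{span}\mathcal R$ and $c,c'\in\mathbb R$. By Lemma A.1, $x-\bar z$ is orthogonal to both $\bar z$ and $c'Y_i+R(cY_i)$. With Lemma A.3(i), this yields
$$e_\infty\le\|x-c'Y_i-R(cY_i)\|^2=\mathbb E\big(X_0-c'Y^{s_i}_0-R(cY^{s_i})_0\big)^2 .$$
The right side is continuous in $s_i$. Let $i\to\infty$ and then take the infimum over $R,c,c'$. We obtain $e_\infty\le m_{\operatorname{span}\mathcal R}(s)$.

*MBIR side.* Consider
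$$\rho_i=\nabla f(z^{(i)})+t_iz^{(i)}-Q_i=(H+t_iI)(z^{(i)}-\hat x_i).$$
By (2), $\rho_i\in\mathcal M_i$, so $\rho_i\perp x-\bar z$. By Lemma A.3(ii), we also have $\rho_i\perp x-\hat x_i$ and $\|z^{(i)}-\hat x_i\|^2=e_i-G(t_i)$. Therefore
$$t_i\big(e_i-G(t_i)\big)\le\langle\!\langle\rho_i,z^{(i)}-\hat x_i\rangle\!\rangle=\langle\!\langle\rho_i,z^{(i)}-\bar z\rangle\!\rangle\le(L+t)\sqrt{e_i}\,\|z^{(i)}-\bar z\|\longrightarrow0 .$$
Since $t_i\ge1/e_0$, this gives $e_\infty\le G(t)$. The pair $(s,t)$ is stalled for $m_{\operatorname{span}\mathcal R}$, which proves (b).

**Part (c).** Because $\sigma$ is Lipschitz and non-affine, there is a shift $h_0$ for which $\sigma(\cdot+h_0)-\sigma(\cdot)$ is bounded and nonconstant. Hornik's theorem [27] states that single-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure on a Euclidean space.

Thus $\operatorname{span}\mathcal R$ approximates the conditional mean of $X_0$ given any finite window of $Y^s$. Martingale convergence over increasing windows gives $m_{\operatorname{span}\mathcal R}=m$.

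Part (b) now gives $e_\infty\le e_\star[m]$. By (a), $e_\star[m]$ is at most the infimum over convolutional INNs. That infimum is at most $e_\infty$, since every $z^{(i)}$ is the output of such a network. ∎

## A.5 Proof of Theorem 4

The curve $m_{\mathcal R_0}$ is an infimum of continuous functions. Hence $\delta(e)$ is the infimum of a lower semicontinuous function on a compact set, and it is attained. A nonpositive value would give a stalled pair with $D\ge e>e_\star[m_{\mathcal R_0}]$. So $0<\delta\le1$.

Put $W=\lceil\sqrt{2Le_0}\,\rceil$. Fix $j$ and write
$$J=j+W,\qquad t=t_J,\qquad Q=Q_J,\qquad\hat x=\hat x_J,\qquad\Delta=e_j-e_J .$$
Apply Lemma A.2 to $f$, the sequence $z^{(j)},\dots,z^{(J)}$, and $v=\hat x$. The averages in that lemma are used only in this proof.

By (2), each gradient $\nabla f(\acute x_k)$ lies in $\mathcal M_{j+k}$, so it is orthogonal to $x-z^{(j+k+1)}$. By Lemma A.3(ii), it is also orthogonal to $x-\hat x$. The inner products on the right side of Lemma A.2 therefore vanish in the limit. Using convexity, (A.1) and $\nabla f(\hat x)=Q-t\hat x$, we obtain
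$$\sum_{k<W}\omega_k\langle\!\langle Q-t\hat x,\ z^{(j+k+1)}-\hat x\rangle\!\rangle\le\frac{2L\Delta}{W^2}\le\frac\Delta{e_j}. \tag{A.3}$$

To evaluate the left side, note that at any step $l$ of a convolutional INN,
$$b_l-a_l^2x=\frac{x-p_{l-1}}{D_{l-1}}-\frac{x-p_l}{D_l}.$$
This vector is orthogonal to $x$ and to every image preceding step $l$. For $i\le J$, it follows that
$$\langle\!\langle Q-tx,\ z^{(i)}-x\rangle\!\rangle=\langle\!\langle Q_i-t_ix,\ z^{(i)}-x\rangle\!\rangle=t_ie_i,$$
where the last equality uses refitting. Lemma A.3(ii) then gives
$$\langle\!\langle Q-t\hat x,\ z^{(i)}-\hat x\rangle\!\rangle=\langle\!\langle Q-t\hat x,\ z^{(i)}-x\rangle\!\rangle=t_ie_i-tG(t).$$

For $j\le i\le J$, we have $t_ie_i\ge t_je_J$. Also $t-t_j\le1/e_J-1/e_j$, so $t_je_J\ge te_J-\Delta/e_j$. Substitution into (A.3) yields
$$t\big(e_J-G(t)\big)\le2\Delta/e_j. \tag{A.4}$$

Suppose $e_J\ge e$. Since $e_J=1/(s_J+t_J)$, the definition of $\delta$ leaves two cases.

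- If $t(e_J-G(t))\ge\delta$, then (A.4) gives $e_J\le(1-\delta/2)e_j$.
- Otherwise $m_{\mathcal R_0}(s_J)\le(1-\delta)e_J$. Denoising $Y_J$ is a candidate in (P1), so $e_{J+1}\le(1-\delta)e_J+\varepsilon_J\le(1-\delta/2)e_J$.

The errors are nonincreasing. Thus every block of $W+1$ iterations either reaches the level $e$ or reduces the error by the factor $1-\delta/2$. The stated bound follows. ∎

## A.6 Proof of Corollary 5

For fixed filter sizes, the limiting loss is continuous in the parameters. So rational parameters approach the infimum in (P1) over all refiners (1).

Choose $J_i$ inductively. Only finitely many parameter sequences are possible before iteration $i$. Take $J_i$ so large that, for each of them, the first $J_i$ choices contain a candidate within $1/(i+1)$ of the infimum, as well as the candidate $z^{(i+1)}=z^{(i)}$.

Call a parameter sequence *admissible* if each choice minimizes the limiting loss among its $J_i$ candidates. Admissible sequences form a finitely branching tree. Along every infinite branch, the errors are nonincreasing and tend to $e_\star[m]$ by Theorem 3.

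The nodes with error above $e_\star[m]+\eta/2$ therefore form a subtree with no infinite branch. By König's lemma, this subtree is finite. Let $N$ exceed its depth.

There are finitely many networks of depth at most $N$. By Lemma A.3, their training and test errors all converge in probability to their limiting losses. With probability tending to one, the empirical minimizers form an admissible sequence, and its test error is at most $e_\star[m]+\eta$. ∎
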